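# A counting proof of the Vapnik–Chervonenkis bounds for generalization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the Vapnik–Chervonenkis theorem in the sharp form of Parrondo and Van den Broeck, for binary classification of independent, identically distributed examples under the usual measurability assumption. The proof counts error patterns with a suitable weight. It uses no concentration inequality and no estimate of a binomial median or of a hypergeometric tail. Both forms of the theorem follow from one inequality, with smaller constants. A second weight gives the bound for a learnable rule.

## 1. Introduction

A learning machine is selected for its performance on a finite set of examples, but it is judged on examples it has not seen. The theorem of Vapnik and Chervonenkis (VC) [1] connects the two. It bounds the probability that some function in a class has an error frequency far from its error probability, whatever the common distribution of the independent examples. The original exponent was improved by Vapnik [2] and by Devroye [3]. Parrondo and Van den Broeck [4] combined their ideas and obtained the two sharper inequalities recalled below as (2) and (3).

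The proof in [4] has three stages. A 'basic lemma', resting on the location of the median of a binomial distribution, replaces probabilities by frequencies on a second sample. The two samples are then permuted together. Finally, the fraction of permutations with a large discrepancy is bounded by quoting a hypergeometric tail inequality, a different one for each of (2) and (3). It is now well known that Jensen's inequality can replace the first stage [5–8]. The exponent, however, is decided in the last stage, and the usual elementary substitute for that stage loses a factor of two.

Our purpose is to show that no tail inequality is needed. We give each error pattern a weight, which is a ratio of binomial coefficients. A shift of summation indices shows that the mean total weight is at most the growth function. A direct evaluation shows that one function with a large deviation makes the mean weight exponentially large. These two facts give the theorem.

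In section 2 we state the result and deduce both inequalities of [4]. Its complete proof is in appendix A. In section 3 we consider a learnable rule, with the proof in appendix B. In section 4 we compare the argument with earlier ones and indicate what is borrowed from them.

## 2. The Vapnik–Chervonenkis theorem

Let $\mathcal F$ be a non-empty class of functions $f:\Omega\to\{+1,-1\}$, and let $\bar f:\Omega\to\{+1,-1\}$ be a target function, which need not belong to $\mathcal F$. Examples $\xi_1,\xi_2,\dots$ are drawn independently from an arbitrary fixed distribution on $\Omega$. We write $e_f$ for the probability that $f(\xi)\ne\bar f(\xi)$, and $\nu_f^m$ for the frequency of this event among the first $m$ examples. The growth function $\Delta(N)$ is the largest number of classifications that $\mathcal F$ induces on $N$ examples.

As usual, and as is tacit in [4], the functions and the events under consideration are assumed to be measurable. For a countable class, measurability of the functions suffices.

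The quantity to be bounded is

$$
P_m(\epsilon)=\mathrm{Prob}\Big[\sup_{f\in\mathcal F}|\nu_f^m-e_f|>\epsilon\Big].\tag{1}
$$

The theorem of Parrondo and Van den Broeck consists of equations (9) and (12) of [4]. Writing $n$ for their free integer parameter $m'$, these are

$$
P_m(\epsilon)\le 6\,\mathrm e^{2\epsilon}\,\Delta(2m)\,\mathrm e^{-m\epsilon^2}\tag{2}
$$

and

$$
P_m(\epsilon)\le 4\,\mathrm e^{4\epsilon mn/(m+n)^2}\,\Delta(m+n)\exp\left[-2m\Big(\frac{n\epsilon}{m+n}\Big)^2\right].\tag{3}
$$

In appendix A we prove the following result. *In the above setting, for all positive integers $m,n$ and every $\epsilon>0$,*

$$
P_m(\epsilon)\le 2\,\Delta(m+n)\,\mathrm e^{2\epsilon-2M\epsilon^2},
\qquad\text{where}\quad \frac1M=\frac1{m+1}+\frac1{n+1}.\tag{4}
$$

For $n=m$ one has $2M=m+1$, so that

$$
P_m(\epsilon)\le 2\,\mathrm e^{2\epsilon}\,\Delta(2m)\,\mathrm e^{-(m+1)\epsilon^2}.\tag{5}
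$$

This gives (2), with 2 in place of 6.

To obtain (3), put $N=m+n$ and $u=mn/N^2$, so that $M=(uN^2+N+1)/(N+2)$. Since $n\le N-1$ and $u\le\frac14$,

$$
M-\frac{mn^2}{N^2}\ \ge\ M-u(N-1)=\frac{N+1-u(N-2)}{N+2}\ \ge\ \frac34.\tag{6}
$$

The exponent in (4) therefore exceeds $-2m(n\epsilon/N)^2$ by at most $2\epsilon-\frac32\epsilon^2\le\frac23$. This gives (3), with $2\mathrm e^{2/3}<4$ in front of the growth function.

Inequality (4) also improves the rate in (3), since $M>mn/N$. To see the effect, suppose that $\mathcal F$ has finite VC dimension $d\ge1$, so that $\Delta(N)\le(\mathrm eN/d)^d$ for $N\ge d$ [1, 9]. Let $d\to\infty$ with $m/d\to\alpha\ge1$ and $n/d\to x>0$. The right-hand side of (4) then tends to zero for every fixed

$$
\epsilon>\sqrt{\frac{\alpha+x}{x}}\ \sqrt{\frac{\ln(\alpha+x)+1}{2\alpha}}.\tag{7}
$$

In the accuracy threshold of [4], the factor $(\alpha+x)/x$ appears without the square root.

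## 3. The bound for a learnable rule

Convergence is faster for the functions that make no error on the training set. In the same setting, for all positive integers $m,n$ and $0<\epsilon\le1$, the count with a different weight gives (see appendix B)

$$
\begin{aligned}
\mathrm{Prob}\big[\,\nu_f^m=0\text{ and }e_f>\epsilon\text{ for some }f\in\mathcal F\,\big]
&\le\Delta(m+n)\Big(1+\frac{\epsilon m}{n}\Big)^{-n}\\
&\le\Delta(m+n)\Big(1+\frac mn\Big)^{-\epsilon n}.
\end{aligned}\tag{8}
$$

Samples of unequal size were used for this problem in [4, 10]. For $n=m$, the second form of (8) was proved by Portier [8].

The corresponding bound is printed in equation (16) of [4] as $2\Delta(n)(1+m/n)^{1-\epsilon n}$. The growth function there has to be read at $m+n$, the number of examples involved in its derivation. With that reading it follows from (8).

To see that the correction is necessary, take the uniform distribution on $[0,1]$ and the target $\bar f=+1$. Let $\mathcal F$ consist of the functions equal to $+1$ precisely on a finite union of intervals with rational endpoints. For every training set and every $\epsilon<1$, some such function has $\nu_f^m=0$ and $e_f>\epsilon$, so the probability in (8) is one. For $\epsilon=\frac12$ and $n=4$, the printed bound is $32/(1+m/4)$, which tends to zero as $m$ grows.

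## 4. Discussion

Apart from arithmetic, the proof of (4) uses the invariance of the distribution of the examples under permutations, Jensen's inequality, and $y(1-y)\le\frac14$. The proof in [4] relies on a binomial median estimate, on Vapnik's tail bound [2] for (2), and on Hoeffding's bound for sampling without replacement [11] for (3). None of these three results is quoted or reproved here.

The shortest standard proof of a VC inequality combines Jensen's inequality with independent exchanges of paired examples and the estimate $\cosh y\le\mathrm e^{y^2/2}$ (cf [5, 8]). It gives $2\Delta(2m)\mathrm e^{-m\epsilon^2/2}$, with half the exponent of (2), and it does not give (3) for general $n$. The missing factor can be recovered from Serfling's martingale estimate for sampling without replacement [12], but that again places the work in a separate concentration theorem. The refined bounds of Catoni [7] use exponential moments with variance corrections. Those of Leboeuf, LeBlanc and Marchand [13] retain the exact hypergeometric tail, so they need a binomial lemma and, to reach a closed form, a tail inequality.

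A union bound over the training sample alone would be shorter still. It is invoked in [14], where the bound $2\Delta(m)\mathrm e^{-2m\epsilon^2}$ is stated. That bound fails in general, as the example of section 3 shows with $\epsilon=0.9$.

Several ingredients of our proof are borrowed. The second sample and the use of permutation invariance come from [1], and the freedom in its size from [3]. Averaging a convex function over the second sample is the device of [5–8]. Ratios of neighbouring hypergeometric probabilities underlie Vapnik's tail bound and its extension by Hush and Scovel [15], whose exponent contains the same combination $1/(m+1)+1/(n+1)$ (see also [16]). A non-negative weight whose mean is at most one, given the total number of errors, is known in statistics as a conditional e-variable [17]. The weight in appendix B extends the one in [8] to unequal samples.

What we have not found in earlier work is the use of the weight (9) below. Its mean is bounded by inspection, and it is convex in the number of errors on the second sample. It therefore has to be evaluated at just one point, and no tail is ever summed.

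We have not considered the further variant in section 4 of [4], which concerns a separate test sample in the version space. Nor does the argument remove the logarithm in (7), which enters through the growth function.

## Appendix A

Draw $N=m+n$ examples. The *error pattern* of $f$ is the word in $\{0,1\}^N$ with a one wherever $f(\xi_i)\ne\bar f(\xi_i)$. Let $V$ be the set of error patterns of the functions in $\mathcal F$, so that $|V|\le\Delta(N)$. Permuting the examples does not change their distribution. Hence the probability that a given word belongs to $V$ depends only on its number $s$ of ones; call it $q_s$. We write $\langle\dots\rangle$ for the average over all examples, and $\langle\dots\rangle'$ for the average over the last $n$ alone.

Let $t=\lfloor M\epsilon\rfloor$. To a word with $j$ ones in the first $m$ places and $k$ ones in the last $n$, give the weight

$$
w(j,k)=\binom m{j-t}\binom n{k+t}\bigg/\left[\binom mj\binom nk\right],\tag{9}
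$$

where binomial coefficients vanish outside their usual range. This is the factor by which the number of such words changes when $t$ errors are moved from the first sample to the second. Let $Z$ be the total weight of the words in $V$.

*The mean weight is at most the growth function.* Replacing $(j,k)$ by $(j-t,k+t)$ does not change $j+k$. Therefore, with sums over $0\le j\le m$ and $0\le k\le n$,

$$
\langle Z\rangle=\sum_{j,k}\binom m{j-t}\binom n{k+t}q_{j+k}
\le\sum_{j,k}\binom mj\binom nk q_{j+k}
=\langle|V|\rangle\le\Delta(N).\tag{10}
$$

*One large deviation makes the weight large.* Fix the first $m$ examples, and suppose that some $f\in\mathcal F$ has $\nu_f^m-e_f>\epsilon$. Fix this $f$, put $j=m\nu_f^m$, and for $1\le i\le t$ set

$$
a_i=\frac{j+1-i}{m+1}\ge\nu_f^m-\frac i{m+1},
\qquad
b_i=\frac{ne_f+i}{n+1}\le e_f+\frac i{n+1}.\tag{11}
$$

Then $a_i-b_i\ge\epsilon-i/M\ge0$. In particular $0<b_i\le a_i<1$, and $j\ge t$. Cancelling factorials in (9) gives

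$$
w(j,k)=\prod_{i=1}^t\frac{a_i}{1-a_i}\Big(\frac{n+1}{k+i}-1\Big)_+,\tag{12}
$$

where $y_+=\max(y,0)$ and an empty product is one. As a function of real $k\ge0$, each factor is non-negative, non-increasing and convex. Hence so is the product.

The number $k$ of errors of $f$ on the last $n$ examples has mean $ne_f$, and $Z\ge w(j,k)$ because the pattern of $f$ lies in $V$. By Jensen's inequality,

$$
\langle Z\rangle'\ \ge\ \prod_{i=1}^t\frac{a_i}{1-a_i}\,\frac{1-b_i}{b_i}.\tag{13}
$$

The function $\ln[y/(1-y)]$ has derivative $1/[y(1-y)]\ge4$ on $(0,1)$. Thus, with $\delta=M\epsilon-t\in[0,1)$,

$$
\ln\langle Z\rangle'\ \ge\ 4\sum_{i=1}^t\Big(\epsilon-\frac iM\Big)
=2M\epsilon^2-2\epsilon+\frac{2\delta(1-\delta)}M\ \ge\ 2M\epsilon^2-2\epsilon.\tag{14}
$$

Since $Z\ge0$, averaging over the first $m$ examples and using (10) gives

$$
\mathrm e^{2M\epsilon^2-2\epsilon}\ \mathrm{Prob}\Big[\sup_{f\in\mathcal F}(\nu_f^m-e_f)>\epsilon\Big]\le\langle Z\rangle\le\Delta(N).\tag{15}
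$$

Replacing the target $\bar f$ by $-\bar f$ changes the sign of every $\nu_f^m-e_f$, so the same bound holds for deviations in the other direction. Adding the two bounds proves (4).

## Appendix B

Keep $N$, $V$ and $q_s$ as in appendix A. Now give a word the weight $(N/n)^k$ if $j=0$, and weight zero otherwise, and let $Z$ again be the total weight of $V$. Since $(N-i)/(n-i)\ge N/n$ for $0\le i<n$,

$$
\langle Z\rangle=\sum_{k=0}^n\binom nk\Big(\frac Nn\Big)^kq_k
\le\sum_{k=0}^N\binom Nk q_k=\langle|V|\rangle\le\Delta(N).\tag{16}
$$

Fix the first $m$ examples, and suppose that some $f$ has $\nu_f^m=0$ and $e_f>\epsilon$. Its errors on the last $n$ examples are independent, so

$$
\langle Z\rangle'\ \ge\ \Big(1-e_f+e_f\frac Nn\Big)^n\ \ge\ \Big(1+\frac{\epsilon m}n\Big)^n.\tag{17}
$$

Averaging over the first $m$ examples proves the first inequality in (8). The second follows from $(1+y)^\epsilon\le1+\epsilon y$, valid for $y\ge0$ and $0<\epsilon\le1$.
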